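# Subnetworks of optimally synchronizable networks reveal cycle bounds, arithmetic obstructions, and possible failure after two link removals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A directed network is optimal for synchronization when its Laplacian eigenvalues are $0,k,\dots,k$. Here we ask which subnetworks such a network can contain. For every integer $k\ge2$, we show that a binary subnetwork with prescribed in-degrees extends to a binary optimal network with all in-degrees at most $k$ if and only if it passes two tests. One bounds its cycle counts by necklace numbers, and the other is a controllability test over fields of every characteristic. If the added nodes may receive negative links and the in-degree bound is dropped, the second test alone is necessary and sufficient. The same construction determines all in-degree sequences of binary optimal networks when the number of nodes is left free. It also shows that their $k(n-1)$ links need not contain two link-disjoint spanning trees, and that for every $k\ge2$ some of these networks lose all spanning trees when two links are removed.

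---

Networks of coupled oscillators are often built around parts that cannot be redesigned. Whether the whole can still synchronize optimally depends on which defects of a part can be compensated from outside. Nishikawa and Motter [1] showed that an optimal binary network on $n$ nodes has a quantized number of links, $k(n-1)$, and suggested that its structure can otherwise be arbitrarily complex. Their growth rule, which attaches a new node with $k$ inputs, never creates a cycle, so it leaves the possible feedback structures undetermined.

Quantization also invites a simple explanation: each quantum of $n-1$ links might be a directed spanning tree. This holds for $k=1$ and for the complete network, and the growth rule preserves it. If it held in general, every optimal network would keep a spanning tree after any $k-1$ link failures.

Structural results are available for acyclic and diagonalizable optimal networks [2], for binary ones with at most five nodes [3], and for weighted tridiagonal ones [4]. Nearly regular networks realizing the spectra conjectured in Ref. 1 are constructed in Ref. 5, and sensitivity to perturbations is studied in Ref. 6. The results closest to ours come from symbolic dynamics. Krieger's embedding theorem and Nasu's masking lemma extend a nonnegative integer matrix, under conditions on its cycle counts and spectral radius, to one whose only nonzero eigenvalue is $k$ (see Ref. 7). They do not control row sums, and so do not produce a Laplacian. Related completion theorems for automata [8] start from a suitable labeling of the links, which we do not have.

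Here we characterize the subnetworks of binary optimal networks with in-degrees at most $k$. Besides the cycle bound there is exactly one further obstruction, which is arithmetic. Negative interactions remove the first obstruction but not the second. As consequences, we determine the possible in-degrees without assuming any bound on them, and we show that the spanning-tree explanation fails for every $k\ge2$.

## Results

**Optimal networks and their modules.** Fix an integer $k\ge2$. Let $A_{ij}$ be the strength of the link from node $j$ to node $i\ne j$, let $d_i=\sum_jA_{ij}$ be the in-degree, and let $L=\operatorname{diag}(d_i)-A$. The network is *binary* if $A_{ij}\in\{0,1\}$. It is *$k$-optimal* if $n\ge2$ and $L$ has eigenvalues $0,k,\dots,k$. The matrix $M=kI-L$ has row sums $k$, and optimality reads
$$\det(I-zM)=1-kz. \tag{1}$$

A *module* is a binary network $H$ with prescribed integer in-degrees $d_i\ge1$, each at least the in-degree of $i$ within $H$. Write $b_i$ for the number of inputs that node $i$ still lacks, and call $i$ *open* if $b_i>0$. A *completion* is a network that contains $H$ as an induced subnetwork and gives each $i\in H$ exactly $b_i$ further in-links, all of strength $+1$. In every completion, the block of $M$ on $H$ is
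$$B=A_H+\operatorname{diag}(k-d_i),$$
whose row sums are $k-b_i$.

For a square integer matrix $Y$, let $\rho(Y)$ be its spectral radius and define the integers
$$o_t(Y)=\frac1t\sum_{s\mid t}\mu(t/s)\operatorname{tr}Y^s,\qquad\text{so that}\qquad \det(I-zY)=\prod_{t\ge1}(1-z^t)^{o_t(Y)}, \tag{2}$$
where $\mu$ is the Möbius function. If $Y\ge0$, then $o_t(Y)$ counts the primitive closed walks of length $t$, up to rotation, in the multigraph of $Y$. In particular $t\,o_t(Y)\le\operatorname{tr}Y^t$ in that case. For the $1\times1$ matrix $(k)$ we obtain the necklace numbers $N_t$, which satisfy $k^t/2\le tN_t\le k^t$.

**Two obstructions and the effect of negative interactions.** Consider the following conditions on a module.

- **(N)** $o_t(B)\le N_t$ for every $t\ge1$.
- **(C)** Over no field is there a nonzero row vector $y$ that vanishes at all open nodes and satisfies $y\mathbf 1=0$ and $yB=\xi y$ with $\xi\ne0$.

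Condition (C) is a form of the Hautus controllability test, imposed in every characteristic.

> **Theorem 1.** (a) A module with all $d_i\le k$ has a binary $k$-optimal completion with all in-degrees at most $k$ if and only if it satisfies (N) and (C).
>
> (b) An arbitrary module has a $k$-optimal completion with $A_{ij}\in\{0,\pm1\}$ if and only if it satisfies (C).

If every node is open, (C) is vacuous. Thus a binary network with in-degrees below $k$ is an induced subnetwork of a binary $k$-optimal network with in-degrees at most $k$ precisely when it has at most $N_t$ primitive closed walks of each length $t$, up to rotation.

The use of all characteristics is essential. Take $k=4$, with one node for each vertex and one for each edge of a tetrahedron. Each vertex node has $d_i=3$ and receives its links from the three incident edge nodes. Each edge node is open, with $d_i=4$. Then $\operatorname{tr}B^t=4$ for all $t$, so (N) holds. A vector violating (C) must satisfy $y_u+y_v=0$ for all distinct vertices $u,v$. It exists exactly in characteristic 2, where it equals one on all four vertex nodes. Parity therefore excludes this ten-node module, even when negative links are available.

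The main step in the proof is the following construction, which does not assume $d_i\le k$ (see Supporting Information, Sections 3–5).

> **Proposition.** A module satisfying (N), (C), and $\rho(B)<k$ has a strongly connected binary $k$-optimal completion in which every added node has in-degree $k-1$ or $k$.

**Admissible in-degree sequences.** Heterogeneous in-degrees are known to hinder synchronization [1]. The next result says exactly how much heterogeneity is compatible with optimality.

> **Theorem 2.** A finite list of integers $d_i\neq k$ is the list of all in-degrees other than $k$ in some binary $k$-optimal network if and only if
> $$d_i\ge1\ \text{ for all } i,\qquad \sum_i(k-d_i)=k,\qquad \sum_i(k-d_i)^2\le k^2. \tag{3}$$
> The network can be chosen strongly connected.

The higher traces of $M$ thus impose nothing further. For example, the largest possible in-degree is exactly $2k-1$. It is attained together with $2k-1$ nodes of in-degree $k-1$.

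**Quanta that are not trees.** By the matrix-tree theorem, every binary $k$-optimal network has $k^{n-1}$ directed spanning trees. Nevertheless, they can all overlap.

> **Theorem 3.** For every $k\ge2$ and $\varepsilon>0$ there is a strongly connected binary $k$-optimal network, with all in-degrees equal to $k-1$ or $k$, in which
>
> 1. any two directed spanning trees share a link;
> 2. removing one suitable link creates a real Laplacian eigenvalue in $(0,\varepsilon)$;
> 3. removing two suitable links leaves no directed spanning tree.
>
> No binary $k$-optimal network loses all its directed spanning trees when only one link is removed.

After the two removals, two disjoint groups of nodes receive no outside input and evolve independently. No coupling strength can then synchronize them.

## Conclusions

Among binary optimal networks with in-degrees at most $k$, cycle counts and controllability over all fields are the only constraints on a subnetwork. This leaves room for severe bottlenecks, so a perfect spectrum with large $k$ guarantees a spanning tree after one link failure but not after two.

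Our construction gives no useful bound on the number of added nodes, and Theorem 3 concerns worst cases rather than typical networks. We have not characterized the subnetworks of binary optimal networks with in-degrees above $k$. For those, the Proposition gives only a sufficient condition.

## Materials and Methods

For a matrix $Y$, we speak of an *arc* $i\to j$ of weight $Y_{ij}$. Arcs of $M$ thus run opposite to links. The arguments below use the Proposition and the splitting operation of Supporting Information, Section 1. Sufficiency in Theorem 1(b) is proved there in Section 2.

**Necessity of the two conditions.** Suppose that $y$ violates (C), and extend it by zero to a $k$-optimal completion with integer strengths. Since $y$ vanishes at open nodes, $yM=\xi y$. By Eq. 1, $M$ acts on the lattice of integer row vectors with sum zero with characteristic polynomial $x^{n-1}$. This action is therefore nilpotent over every field, which contradicts $\xi\ne0$.

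If the completion is binary with in-degrees at most $k$, then $M\ge0$, and $o_t(B)\le o_t(M)=N_t$.

**Sufficiency in Theorem 1(a).** Here $B\ge0$ and $\rho(B)\le k$. By the Proposition we may assume $\rho(B)=k$. Then
$$\frac{\det(I-zB)}{1-kz}=\prod_t(1-z^t)^{-(N_t-o_t(B))}$$
is a polynomial. By (N), this is possible only if all exponents vanish, so $\det(I-zB)=1-kz$.

An irreducible diagonal block $S$ of spectral radius $k$ has all row sums equal to $k$. It has no open nodes and no outside inputs, and $|S|\ge2$ because $d_i\ge1$. Thus $S$ is itself a binary $k$-optimal network. It has $k(|S|-1)$ links, so $|S|\ge k$. Supply each missing input of $H$ from a new node that receives links from $k$ nodes of $S$. The new nodes lie on no cycle and have zero diagonal entries in $M$, so Eq. 1 holds.

**Sets without inputs.** Suppose that a nonempty set $S$ in a binary $k$-optimal network receives no link from outside. We claim that every nonempty set $T$ disjoint from $S$ contains a node with $k$ inputs from outside $T$.

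Indeed, $L$ is block triangular and its zero eigenvalue belongs to $S$. Every irreducible diagonal block outside $S$ thus has $k$ as its only eigenvalue. By the Perron–Frobenius theorem such a block has a simple eigenvalue, so it is $1\times1$. Hence the network outside $S$ is acyclic with all in-degrees $k$, and the first node of $T$ in a topological order proves the claim.

Taking $T$ to be the complement of $S$ shows that no node has in-degree zero. The last assertion of Theorem 3 also follows. A network without a directed spanning tree has two disjoint nonempty sets without inputs. A single removed link can have entered only one of them, which contradicts the claim.

**In-degree sequences.** Put $\delta_i=k-d_i$. The rest of the necessity in Theorem 2 follows from $k=\operatorname{tr}M=\sum\delta_i$ and $k^2=\operatorname{tr}M^2\ge\sum\delta_i^2$.

Conversely, assume Eq. 3 and take the module without links, so that $B=\operatorname{diag}(\delta_i)$. All nodes are open, and Eq. 3 implies $|\delta_i|\le k-1$. It remains to check (N). The numbers $D_t=k^t-\sum\delta_i^t$ satisfy $D_1=0$ and $0\le D_2\le k^2$. For $t\ge3$, the bound $\sum|\delta_i|^t\le k^2(k-1)^{t-2}$ gives $k^{t-1}\le D_t\le2k^t$. By Eq. 2,
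$$t\,(N_t-o_t(B))\ge D_t-\sum_{s\mid t,\ 1<s<t}D_s.$$
The right side is nonnegative for $t=1$ and for prime $t$. It is at least $k^3-k^2$ for $t=4$, and at least $k^{t-1}-4k^{t/2}\ge0$ for $t\ge6$.

The Proposition now applies. Since $\operatorname{tr}B=k=\operatorname{tr}M$, all added nodes have in-degree $k$.

**Modules with a single input.** Fix an integer $p\ge3$. Choose a polynomial $g(z)=\sum_{t\ge2}g_tz^t$ with nonnegative integer coefficients such that
$$t\,g_tk^{-t}\le\frac1{2pk^2},\qquad g(1/k)=1-k^{-2}. \tag{4}$$
To do so, take $g_t=\lfloor k^{t-2}/(2pt)\rfloor$ until the sum $\sum g_tk^{-t}$ first reaches or exceeds $1-k^{-2}$, and then lower the last coefficient as needed. This point is reached because the harmonic series diverges.

By Kraft's equality, there is a rooted tree in which each internal node has $k$ children, with $g_t$ leaves at depth $t$ and one additional leaf at depth 2. Direct its arcs away from the root. Delete the additional leaf, call its parent $e$, and identify all other leaves with the root. The resulting matrix $B_0$ has row sums $k$, except for $k-1$ at $e$, and $\det(I-zB_0)=1-g(z)$. Since $\sum_{t\ge1}\operatorname{tr}(B_0^t)z^t=zg'(z)/(1-g(z))$, Eq. 4 gives
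$$k^{-t}\operatorname{tr}B_0^t\le\frac{\max_s s\,g_sk^{-s}}{1-g(1/k)}\le\frac1{2p}. \tag{5}$$
Also $\rho(B_0)<k$, because $g(1/k)<1$.

Split the root to remove multiple arcs. This preserves the nonzero spectrum and gives a module with all $d_i=k$ and a single missing input, at $e$. Suppose that a left eigenvector $y$ with eigenvalue $\xi\ne0$, over any field, has $y_e=0$. At every node $i$ of depth 1, $\xi y_i$ equals the sum of $y$ over the root copies. Hence $y$ vanishes at depth 1, then at each further depth, and finally at the root copies.

The disjoint union of $p$ such modules therefore satisfies (C). It satisfies (N) by Eq. 5, since $t\,o_t\le k^t/2\le tN_t$. The Proposition gives a strongly connected optimal network with disjoint sets $S_1,\dots,S_p$, each entered by exactly one link.

Every directed spanning tree uses at least $p-1$ of these $p$ links, which proves assertions 1 and 3. Removing the link into $S_1$ makes the Laplacian block triangular. It then has the eigenvalue $k-\rho(M_U)$, where $U$ is the complement of $S_1$. By Perron–Frobenius, $\rho(B_0)\le\rho(M_U)<k$. The lowest degree $t_p$ occurring in $g$ tends to infinity with $p$, and
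$$1=g\bigl(1/\rho(B_0)\bigr)\ge(1-k^{-2})\bigl(k/\rho(B_0)\bigr)^{t_p}.$$
Thus $\rho(B_0)\to k$, and a large $p$ gives assertion 2.

## Supporting Information

We first solve the completion problem with polynomial matrices of arbitrary sign. We then find a positive solution with power series and approximate it by polynomials without changing the determinant. Using polynomial matrices and filling in short cycles are ideas from Kim, Ormes, and Roush [9]. Section 3 adapts the arithmetic of convergent integer power series developed by Harbater [10].

### 1. Two operations that preserve the determinant

Both operations are standard in symbolic dynamics [7, 9].

*Elimination.* Suppose that a set $U$ of nodes carries no cycle or loop of $Y$. Then $\det(I-zY)$ equals the determinant of the Schur complement of the block on $U$. The $(i,j)$ entry of this complement is $\delta_{ij}$ minus the sum of $(\text{weight})\,z^{\text{length}}$ over paths from $i$ to $j$ with interior in $U$. If $Y$ has row sums $k$, the complement has row sums zero at $z=1/k$.

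*Splitting.* Let $Y$ be an integer matrix and $H$ a possibly empty set of nodes. Replace each $j\notin H$ by $\max(1,\max_i|Y_{ij}|)$ copies, and regard each node of $H$ as its own single copy. Obtain a rectangular matrix $Q$ from $Y$ by replacing each entry $Y_{ij}$, $j\notin H$, with entries $\operatorname{sign}Y_{ij}$ at the first $|Y_{ij}|$ copies of $j$ and zeros at the rest. Let $P$ be the $0$–$1$ matrix assigning each copy to its original. Then $Y=QP$, and the *split matrix* $PQ$ satisfies $\det(I-zPQ)=\det(I-zY)$.

Splitting preserves row sums and the block on $H$. If the arcs entering $H$ from outside have weights $\pm1$, then all entries outside this block lie in $\{0,\pm1\}$ after splitting. They lie in $\{0,1\}$ if they were nonnegative before. Strong connectivity is preserved, because paths lift and every copy receives an arc from all copies of some node.

### 2. Polynomial closures and completions with negative interactions

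Let $W$ be a $q\times q$ integer matrix with row sums at most $k$, not all equal to $k$. Call a node open if its row sum is below $k$, so that (C) makes sense for $W$. For each unit of deficit in row $i$, introduce a new node, called a *hub*, with an arc of weight 1 from $i$. Let $h$ be the number of hubs and $X$ the $q\times h$ matrix of these arcs. Put
$$\Phi=[\,I-zW,\ -zX\,],\qquad\text{so that}\qquad\Phi\mathbf 1=(1-kz)\mathbf 1.$$
A *closure* over a ring of Laurent series is an $h\times(q+h)$ matrix $\Psi$ over that ring whose row sums are divisible by $1-kz$ and for which
$$\det\begin{bmatrix}\Phi\\ \Psi\end{bmatrix}=1-kz.$$

Let $J$ be the identity matrix of order $q+h$ with its last column replaced by $(-1,\dots,-1,1-kz)^T$. A matrix $Y$ with $q+h$ columns has row sums divisible by $1-kz$ exactly when $Y=Y'J$. Here $Y'$ is $Y$ with its last column replaced by $Y\mathbf 1/(1-kz)$. Since $\det J=1-kz$, closures correspond to extensions of $\Phi'$ to a square matrix of determinant 1.

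**Lemma 1.** *If $W$ satisfies (C), there is a closure $\Psi_0$ over $\mathbb Z[z]$ with $\Psi_0(0)=[0,I]$.*

*Proof.* Suppose that $\Phi':\mathbb Z[z]^{q+h}\to\mathbb Z[z]^q$ is not onto. Its cokernel then has a quotient $\mathbb Z[z]/\mathfrak m$ with $\mathfrak m$ maximal. Let $\zeta$ be the image of $z$ in this field. We obtain a row vector $y\ne0$ with $y\Phi'(\zeta)=0$, and hence
$$y\mathbf 1=0,\qquad y=\zeta yW,\qquad\zeta yX=0.$$
Thus $\zeta\ne0$, and $y$ violates (C).

So $\Phi'$ is onto and its kernel is projective. Finitely generated projective $\mathbb Z[z]$-modules are free, by Seshadri's theorem [11]. Therefore $\Phi'$ extends to an invertible matrix, whose determinant we may take to be 1. Finally, $\Phi(0)=[I,0]$, so we can normalize the closure at $z=0$ by multiplying it by a matrix in $SL_h(\mathbb Z)$ and adding rows of $\Phi$. ∎

*Sufficiency in Theorem 1(b).* If no node is open, (C) over $\mathbb C$ says that $H$ is already $k$-optimal. Otherwise apply Lemma 1 with $W=B$. Write the row of $\Psi_0$ for hub $i$ as
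$$[0,e_i]-\sum_{1\le t<\tau}p_tz^t,\qquad\tau\ge2.$$
By adding multiples of rows of $z\Phi$, we may assume that $p_1$ vanishes on $H$.

For each $t$ and $j$, attach $|p_t(j)|$ paths of length $t$ from hub $i$ to node $j$, with new and disjoint interiors. The first arc of each has weight $\operatorname{sign}p_t(j)$, and the others have weight 1. Add a chain $c_1\to\dots\to c_\tau$ with arcs of weight $k$, where $c_\tau$ is hub $i$. From the hub, at depth 0, and from each interior path node, at depth $s$, add an arc to $c_1$ or $c_{s+1}$ respectively. Choose its integer weight to make the row sum $k$.

All paths through the chain have length $\tau$. Elimination therefore returns the prescribed row, up to a multiple of $z^\tau[0,e_i]$. This multiple is zero, because both rows sum to zero at $z=1/k$. Doing this for every hub gives an integer matrix with row sums $k$ that satisfies Eq. 1. The arcs entering $H$ have weights $\pm1$, so splitting gives the required completion. ∎

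### 3. Approximation with an exact determinant

Fix $0<r<1$. Let $\mathcal S\subset\mathbb Z((z))$ be the ring of integer Laurent series that converge on a punctured disk of radius greater than $r$. The norm $\|\alpha\|=\sum|\alpha_t|r^t$ is submultiplicative, and Laurent polynomials are dense in $\mathcal S$.

**Lemma 2.** *$SL_h(\mathbb Z[z,z^{-1}])$ is dense in $SL_h(\mathcal S)$.*

*Proof.* It suffices to write each matrix in $SL_h(\mathcal S)$ as a product of elementary matrices and then truncate their entries. By induction on $h$, we need only show that elementary operations produce a unit entry in any column whose entries generate the unit ideal. Call an entry *obtainable* if it occurs after such operations.

Choose a nonzero obtainable $\alpha$ whose lowest coefficient has least absolute value. Divide any other entry of the same column by $\alpha$ in increasing powers of $z$. At each step the lowest coefficient of the remainder is divisible by that of $\alpha$, since otherwise one more subtraction would contradict minimality. Hence $\alpha$ divides all entries in $\mathbb Z((z))$. It is thus a unit there, and its lowest coefficient is $\pm1$.

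Among obtainable entries with lowest coefficient $\pm1$, now choose $\alpha$ with the fewest zeros $\zeta_1,\dots,\zeta_\nu$ in $0<|z|\le r$, counted with multiplicity. Put $\omega=\prod(1-z/\zeta_j)$, a real polynomial. Let $\beta$ be another entry of the same column. Let $\pi$ be the real polynomial of degree less than $\nu$ that interpolates $\beta$ at these zeros, with multiplicity.

Suppose that $\pi\ne0$, and set
$$\gamma=\pi\exp\Bigl(\omega\sum_{t\ge0}\varphi_tz^t\Bigr).$$
Choose the real number $\varphi_0$ so that the lowest coefficient of $\gamma$ is $\pm1$. The coefficient $t$ places later is $\pm\varphi_t$ plus a function of $\varphi_0,\dots,\varphi_{t-1}$. Successive choices $\varphi_t\in[0,1)$ therefore make all coefficients integers.

Then $\gamma$ converges in the unit disk and has fewer than $\nu$ zeros there. The quotient $(\beta-\gamma)/\alpha$ has integer coefficients and no pole in $0<|z|\le r$, so it lies in $\mathcal S$. Thus $\gamma$ is obtainable, a contradiction.

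Hence $\pi=0$, and $\alpha$ divides $\beta$ in $\mathcal S$. This holds for every entry $\beta$, so $\alpha$ is a unit. ∎

### 4. Enlarging the module

**Lemma 3.** *Under the hypotheses of the Proposition, $B$ is a principal submatrix of an integer matrix $W$, nonnegative outside $B$ and with row sums at most $k$, with the following properties.*

1. *No arc leaves $H$, and the arcs entering $H$ have weight 1.*
2. *$W$ satisfies (C).*
3. *$W$ has a simple eigenvalue $a\in(1,k)$ exceeding all others in modulus. Its eigenvectors can be chosen as $v\ge0$ on the right and $w>0$ on the left, with $wv=1$, $v_1>0$, and $aw_i<w\mathbf 1$ for $i\in H$.*
4. *The series $F(z)=1-(1-kz)/\det(I-zW)$ has nonnegative coefficients.*

*Proof.* Put $\rho_0=\max(\rho(B),\sqrt k)<k$. By Eq. 2, $t\,o_t(B)=O(\rho_0^t)$. Hence $t(N_t-o_t(B))\ge k^t/4$ for all large $t$.

*A dominant block.* Choose $\theta<1$ with $k^\theta>\rho_0$. For large $\ell$, let $R$ consist of the cycle $1\to2\to\dots\to\ell\to1$ and the chord $1\to3$. The last $j=\lfloor\theta\ell\rfloor$ arcs of the cycle have weight $k$, and all other arcs have weight 1. Then $R$ is primitive. Its Perron root satisfies $a^\ell=k^j(1+a)$, so $a\to k^\theta$ as $\ell\to\infty$.

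We have $\operatorname{tr}R^t=0$ for $t<\ell-1$. For large $\ell$ we also have $\operatorname{tr}R^t\le\ell a^t\le k^t/4$ whenever $t\ge\ell-1$. Using (N), we can therefore fix $\ell$ so that $\rho_0<a<k$ and
$$c_t:=N_t-o_t(B)-o_t(R)\ge0\qquad\text{for all }t.$$

*Short cycles.* Let $Z$ be the disjoint union of $c_t$ cycles of length $t$ for each $t\le T$, with all weights 1. Put $s_t=\operatorname{tr}(R\oplus B\oplus Z)^t$ for $t\geq1$, and $s_0=1$. Then $s_t=k^t$ for $t\le T$.

For $t>T$ we have $\operatorname{tr}Z^t\le\sum_{i\le t/2}ic_i=O(k^{t/2})$, with a constant independent of $T$. Thus $s_t=a^t(1+o(1))$ uniformly in $t>T$ as $T\to\infty$. Fix $T$ so large that
$$0\le s_t\le ks_{t-1}\qquad(t\ge1). \tag{S1}$$

*A connecting path.* Attach a path of new nodes starting at node 2 of $R$. After a long initial stretch, each path node also sends an arc to a different node of $B\oplus Z$, until all these nodes are served. All new arcs have weight 1. This defines a block triangular matrix $W$ with row sums at most $k$, with property 1, and with $\operatorname{tr}W^t=s_t$ for $t\geq1$.

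For property 2, suppose that $y$ violates (C) for $W$. Node 3 of $R$ is open, so $y_3=0$. The eigenvector equation then forces $y=0$ around $R$ and along the path. All nodes of $Z$ are open. Hence $y$ is supported on $H$ and violates (C) for $B$, a contradiction.

For property 3, $a$ is dominant by block triangularity, and $v$ is the Perron vector of $R$ extended by zero. The left eigenvector is positive on $R$ and decreases by the factor $a$ at each step of the path. On $D=B\oplus Z$ it equals a positive vector of path values multiplied by
$$(aI-D)^{-1}=\int_0^\infty e^{t(D-aI)}\,dt.$$
This invertible matrix is nonnegative, because the off-diagonal entries of $D$ are. Hence $w>0$. A long enough initial stretch gives $aw_i<w\mathbf 1$ on $H$.

For property 4, write $1/\det(I-zW)=\sum E_tz^t$. Logarithmic differentiation gives $tE_t=\sum_{i=1}^ts_iE_{t-i}$, so $E_t\ge0$. We have $F_0=0$ and $F_t=kE_{t-1}-E_t$. By Eq. S1,
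$$tF_t=\sum_{i=1}^t(ks_{i-1}-s_i)E_{t-i}\ge0.\qquad∎$$

### 5. Construction of the binary completion

We now prove the Proposition. Take $W$ from Lemma 3, and define $X$ and $\Phi$ as in Section 2. Choose $a_1\in(1,a)$ larger than the moduli of all other eigenvalues of $W$, and fix $r$ with $1/a<r<1/a_1$. Then
$$W^t=a^tvw+O(a_1^t),\qquad F_t=Ca^t+O(a_1^t).$$
Here $C>0$, because $F$ has a simple pole at $1/a$ and nonnegative coefficients. Put $G(z)=z(I-zW)^{-1}X$, and note that $G(1/k)\mathbf 1=\mathbf 1$.

*A closure with power series.* The row vector $\chi=wX/(wX\mathbf 1)$ is positive and sums to 1. Round each $F_t\chi$ to a nonnegative integer vector $f_t$ with the same sum. The series $f=\sum f_tz^t$ then satisfies
$$f\mathbf 1=F,\qquad f_t=Ca^t\chi+O(a_1^t). \tag{S2}$$
By greedy expansion in base $a$, choose a series $\eta$ with bounded integer coefficients such that
$$\eta(0)=0,\qquad \eta(1/a)=\frac{Ca}{v_1\,wX\mathbf 1}.$$
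Set $u=\eta e_1$ and $\psi=f-uG$, where $e_1$ is the coordinate row vector of node 1 of $R$. The poles of $f$ and $uG$ at $1/a$ cancel. Thus $u$ and $\psi$ have entries in $\mathcal S$, and both vanish at $z=0$.

The matrix $\Psi_*=[-\mathbf 1u,\ I-\mathbf 1\psi]$ is a closure over $\mathcal S$. Indeed, taking a Schur complement gives
$$\det\begin{bmatrix}\Phi\\ \Psi_*\end{bmatrix}=\det(I-zW)\det(I-\mathbf 1f)=\det(I-zW)(1-F)=1-kz.$$
Its row sums at $z=1/k$ equal $1-F(1/k)=0$, so they are divisible by $1-kz$ in $\mathcal S$.

*A nearby polynomial closure.* Take $\Psi_0$ from Lemma 1. Both $\Psi_0'$ and $\Psi_*'$ extend $\Phi'$ to matrices of determinant 1. Hence
$$\Psi_*=V\Phi+U\Psi_0,$$
with $V$ a matrix over $\mathcal S$ and $U\in SL_h(\mathcal S)$. Truncate $V$, and approximate $U$ using Lemma 2. For any $\epsilon>0$, this gives a closure $\Psi$ over $\mathbb Z[z,z^{-1}]$ whose entries are within $\epsilon$ of those of $\Psi_*$ in norm.

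If $\epsilon<1$, integrality forces the coefficients of $z^t$ to agree for all $t\le0$. The row of $\Psi$ for hub $i$ is then $[-\hat u,\ e_i-\hat\psi]$, where $\hat u$ and $\hat\psi$ are polynomial vectors without constant term.

*Positivity.* For this row, put $\hat f=\hat\psi+\hat uG$. Since $G_t=O(a^t)$ and $1/a<r$, we have $|\hat f_t-f_t|\le K\epsilon a^t$ entrywise, with $K$ independent of $t$ and $\epsilon$. By Eq. S2, there are $c>0$ and $t_1$ such that $f_t\ge ca^t$ entrywise for $t\ge t_1$.

Choose $\epsilon$ so small that $K\epsilon<\min(c,a^{-t_1})$ and $\hat u(1/a)v>0$ in every row. The latter is possible because $u(1/a)v>0$. Then $\hat f_t>0$ for $t\ge t_1$, while $\hat f_t=f_t\ge0$ for $t<t_1$ by integrality.

The coefficients of $\hat u$ may still be negative. Put $x_t=\sum_{s\le t}\hat u_sW^{t-s}$. Then $a^{-t}x_t\to(\hat u(1/a)v)\,w$. By property 3, we can choose $\tau\geq2$ greater than the degrees of $\hat u$ and $\hat\psi$ such that
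$$x_\tau>0,\qquad x_\tau(j)\le x_{\tau-1}\mathbf 1\quad\text{for }j\in H. \tag{S3}$$
Add $\bigl(\sum_{t<\tau}x_tz^t\bigr)\Phi$ to the row. This preserves the closure property. Since $x_t-x_{t-1}W=\hat u_t$ and $\hat f_t=\hat\psi_t+x_{t-1}X$, the row becomes
$$\Bigl[-x_\tau z^\tau,\quad e_i-\sum_{t=1}^{\tau}\hat f_tz^t\Bigr], \tag{S4}$$
in which all subtracted coefficients are nonnegative.

*Realization as a network.* Put $n_t=\hat f_t\mathbf 1$ for $1\le t<\tau$, and
$$n_\tau=\hat f_\tau\mathbf 1+x_\tau\mathbf 1=x_{\tau-1}(X\mathbf 1+W\mathbf 1)=k\,x_{\tau-1}\mathbf 1.$$
The row in Eq. S4 sums to zero at $z=1/k$, so $\sum_tn_tk^{-t}=1$. By Kraft's equality, there is a rooted tree with $k$ children at each internal node and $n_t$ leaves at depth $t$.

Label $\hat f_t(j)$ leaves at depth $t$ by hub $j$, and $x_\tau(j)$ leaves at depth $\tau$ by node $j$ of $W$. The deepest leaves have $x_{\tau-1}\mathbf 1$ parents. List their labels with equal labels consecutive, and deal them cyclically to these parents. By Eq. S3, no two siblings receive the same label from $H$.

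Direct the tree away from its root, identify the root with hub $i$, and identify each leaf with its label. Do this for every hub, keeping the arcs of $W$ and $X$. The resulting matrix has row sums $k$ and is nonnegative outside $B$, and the arcs entering $H$ have weight 1. Eliminating the internal tree nodes other than the roots returns $\Phi$ and the rows in Eq. S4. Hence Eq. 1 holds.

This matrix is strongly connected. Every node of $W$ reaches a hub, since otherwise $W$ would have a closed block with row sums $k$, and thus the eigenvalue $k$. Every hub reaches all of $W$ because $x_\tau>0$, and therefore reaches all hubs. Every tree node lies on a path from a hub to a leaf.

Splitting now gives a strongly connected binary $k$-optimal completion. The diagonal entries of $M$ at the added nodes are 0 or 1, so their in-degrees are $k$ or $k-1$. ∎
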